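# Only the probit loss makes the GIC penalty independent of the response function in misspecified binary regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selection of predictors by the Generalized Information Criterion (GIC) when a binary response is fitted with a convex loss and the model is misspecified. The smallest penalty that excludes irrelevant Gaussian predictors depends in general on the unknown response function. We show that for the probit loss it equals $2\log p$ to first order, whatever the response function. Up to affine changes, no other regular convex loss has a critical penalty free of that function. The main tool is a finite-sample inequality of Wilks type for the probit likelihood ratio statistic of a Gaussian predictor. It holds for arbitrary labels and arbitrary values of the remaining predictors, and involves only the rank and the residual deviance of the fitted model. For the semiparametric model with normal predictors we deduce that GIC is consistent over all $2^p$ subsets, and hence on any Lasso-based family containing the true model.

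## 1 Introduction

Let $(X_i,Y_i)\in\mathbb R^{p}\times\{0,1\}$, $i=1,\ldots,n$, be the observations, where $p=p_n$ may be much larger than $n$. We write $\mathbb X$ for the matrix with rows $X_i^T$, $\mathbb X_w$ for its columns in $w\subseteq\{1,\ldots,p\}$, and $\mathbf Y$ for the vector of responses. For a loss $\rho(t,y)$, convex in $t$, put

$$
D_\rho(w)=2\inf\Big\{\sum_{i=1}^n\rho(b_0+b^TX_i,Y_i):\ b_0\in\mathbb R,\ \operatorname{supp}b\subseteq w\Big\},\qquad GIC(w)=D_\rho(w)+a_n|w|.
$$

When $\rho$ is a negative log-likelihood, $D_\rho$ is the deviance. Then $a_n=\log n$ gives BIC and $a_n=\log n+2\gamma\log p$ gives EBIC.

The leading example is the semiparametric model with i.i.d. observations and

$$
P(Y=1\mid X)=q(\beta^TX),\qquad s=\operatorname{supp}\beta, \tag{1}
$$

where the response function $q$ is unknown. Let $(\beta_0^*,\beta^*)$ minimize the risk $E\rho(b_0+b^TX,Y)$. For normal $X$ one has $\beta^*=\eta\beta$ (Ruud, 1983; Li and Duan, 1989). Thus all losses with $\eta\ne0$ aim at the same set $s$.

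Kubkowski and Mielniczuk (2019) use this fact to recover $s$ by the Screening and Selection (SS) procedure, which minimizes GIC over a nested family obtained from the Lasso. They allow any convex Lipschitz loss. They require that the candidate models have at most $k_n$ elements and that $k_n\log p=o(a_n)$. In their simulations of the misspecified model the penalty matters greatly, while the loss matters little unless the predictors are strongly correlated.

Since the target does not depend on the loss, the loss can be chosen for another purpose. We ask: **is there a loss for which the right penalty does not depend on $q$?**

We show that there is exactly one among the regular convex losses of Section 6, up to affine changes. It is the probit loss

$$
\rho(t,y)=-\log\Phi((2y-1)t),
$$

which is not Lipschitz. For this loss the independence goes far beyond model (1). Take any labels and any design of rank at most $d$, and let $D$ be the residual deviance. Let $T$ be the fall in deviance when a standard normal column is added. Theorem 1 states that

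$$
P(T>x)\le\frac{42\,D}{\varepsilon(D-x)-4d}\;e^{-(1-\varepsilon)x/2}
$$

for all $x>0$ and $\varepsilon\in(0,1)$ for which the denominator is positive. No sample size, eigenvalue, leverage or signal strength enters the bound. Since the design is arbitrary, the bound can be applied to one added column after another. This controls supersets of $s$ of every size with the penalty $(2+\delta)\log p$.

For correctly specified models this penalty is familiar. It goes back to Foster and George (1994) in linear regression. For generalized linear models see Chen and Chen (2012) and Luo and Chen (2013), and Lee, Chae and Martin (2024) for Bayesian analogues. For random predictors, Barber and Drton (2015) obtain the constant 2 in a correct logistic model. They search models of size at most $k_n$ and assume $n\gtrsim k_n^3\log p$ and $n\beta_{min}^2\gtrsim k_na_n$. For general convex losses, Pokarowski et al. (2022, Theorem 4) need a penalty exceeding an unspecified multiple of $\max(\log p,|s|)$. Unlike these papers, we assume that the irrelevant predictors are conditionally Gaussian. In return, our bound on overfitting requires no model for the response or for the active predictors, and no limit on model size.

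Under misspecification the likelihood ratio statistic is in general only a multiple of a chi-square variable in the limit (Kent, 1982; Li and Duan, 1989). Lv and Liu (2014) and Demirkaya et al. (2022) add estimated correction terms to the criterion. Sardy, van Cutsem and van de Geer (2026) pursue an aim related to ours: they choose the loss so that a selection threshold is asymptotically free of the nuisance parameters of a given family.

Our proofs start from two known facts about the probit model.

- It is closed under omission of an independent normal predictor (Yatchew and Griliches, 1985).
- Its likelihood equations make the information matrix identity hold for the intercept entry. This is familiar from information matrix tests (Davidson and MacKinnon, 1984; Orme, 1988).

Likelihood ratios that have mean one with respect to the law of a predictor are used by Grünwald, Henzi and Lardy (2024), and Gaussian interpolation is a standard method. To our knowledge, the inequalities for the *maximized* likelihood, their consequences for GIC and the characterization of the probit loss are new.

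Section 2 gives the properties of the profile likelihood that we need. Section 3 contains the tail inequality and a matching limit theorem. Section 4 treats GIC on supersets of $s$, and Section 5 proves consistency of exhaustive search and of the SS procedure. Section 6 proves uniqueness of the probit loss.

## 2 Definitions and auxiliary results

Up to the end of Section 5 the loss is the probit loss and $D(w)=D_\rho(w)$. Let $\varphi=\Phi'$, $g=-\log\Phi$ and $\lambda=-g'=\varphi/\Phi$. The first lemma is proved in the Appendix.

**Lemma 1.** *For every $u\in\mathbb R$ we have $0<g''(u)<1$ and*

$$
g'(u)^2-g''(u)=u\,g'(u),\qquad \tfrac12g'(u)^2\le g(u)\le g'(u)^2+g''(u).
$$

In this section and the next we fix labels $y_1,\ldots,y_n$ and a deterministic design matrix of rank at most $d$. An intercept, if present, is one of its columns. Multiply the $i$-th row by $2y_i-1$ and let $V$ be the column space of the resulting matrix. Define the convex function

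$$
Q(z)=\inf_{v\in V}\sum_{i=1}^ng(v_i+z_i),\qquad z\in\mathbb R^n.
$$

For $\xi\sim N(0,I_n)$ put

$$
Q_0=Q(0),\qquad G(\sigma)=Q_0-Q(\sigma\xi),\qquad D=2Q_0,\qquad T=2\sup_{\sigma\in\mathbb R}G(\sigma).
$$

Thus $D$ is the residual deviance. Changes of sign preserve the law of $\xi$, so $T$ is distributed as the likelihood ratio statistic of an added standard normal column. The function $G$ is concave and $G(0)=0$.

We first remove separated observations. Choose $v^0\in V\cap[0,\infty)^n$ with maximal support $I$. Adding large multiples of $v^0$ shows that the coordinates in $I$ can be deleted without changing $Q$. If no coordinate remains, then $D=T=0$, and we exclude this trivial case. Otherwise, by maximality of $I$, the projection of $V$ on the remaining coordinates contains no nonzero nonnegative vector.

We may therefore assume that $V\cap[0,\infty)^n=\{0\}$. The function minimized in $Q(z)$ is then coercive and strictly convex on $V$. Its minimizer $v(z)$ is unique, and it is smooth by the implicit function theorem. Put

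$$
u(z)=v(z)+z,\qquad A(z)=\sum_ig'(u_i(z))^2,\qquad B(z)=\sum_ig''(u_i(z)),\qquad A_0=A(0).
$$

**Lemma 2.** *We have $0\preceq\nabla^2Q\preceq I_n$ and*

$$
\|\nabla Q\|_2^2=A,\qquad z^T\nabla Q=A-B,\qquad \operatorname{tr}\nabla^2Q\ge B-d,\qquad A/2\le Q\le A+B .
$$

*In particular $Q_0/2\le A_0\le2Q_0$.*

*Proof.* The first order conditions say that $(g'(u_i))_i$ is orthogonal to $V$. It follows that this vector equals $\nabla Q(z)$. By Lemma 1,

$$
z^T\nabla Q=\sum_iu_ig'(u_i)=A-B.
$$

Let $W=\operatorname{diag}(g''(u_i))$ and let $\Pi$ be the orthogonal projection on $W^{1/2}V$. Differentiating the first order conditions gives $\nabla^2Q=W^{1/2}(I_n-\Pi)W^{1/2}$. Since $0\preceq W\preceq I_n$ and $\operatorname{tr}\Pi\le d$, both claims about the Hessian follow. The bounds on $Q$ follow from Lemma 1. Finally, taking $z=0$ gives $B(0)=A_0$. ∎

The next lemma is the key step.

**Lemma 3.**

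1. *For every $\sigma\in\mathbb R$, $Ee^{G(\sigma)}\le(1+\sigma^2)^{d/2}$.*
2. *Let $\varepsilon\in(0,1)$, $\alpha=1-\varepsilon$ and $t>0$. If $c=\varepsilon(Q_0-t)/2-d$ is positive, then*

$$
E\int_0^\infty\alpha e^{\alpha G(\sigma)}\,\mathbf 1\{G(\sigma)<t\}\,\frac{\sigma\,d\sigma}{1+\sigma^2}\le\frac1c .
$$

*Proof.* Let $f\ge0$ be smooth and integrable on $[0,\infty)$, with $f$ and $f'$ bounded. Put

$$
H(z)=\int_{Q(z)}^\infty f(x)\,dx,\qquad \psi(\sigma)=EH(\sigma\xi).
$$

By Lemma 2 the first two derivatives of $H$ grow at most polynomially. For $\sigma>0$, Gaussian integration by parts gives

$$
\psi'(\sigma)=E\,\xi^T\nabla H(\sigma\xi)=\sigma E\operatorname{tr}\nabla^2H(\sigma\xi).
$$

Let $\vartheta\in[0,1]$. With all functions evaluated at $z=\sigma\xi$, Lemma 2 yields

$$
\begin{aligned}
\frac{1+\vartheta\sigma^2}{\sigma}\,\psi'(\sigma)&=E\big[\operatorname{tr}\nabla^2H+\vartheta z^T\nabla H\big]\\
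&=-E\big[f'(Q)A+f(Q)\{\operatorname{tr}\nabla^2Q+\vartheta(A-B)\}\big]\\
&\le-E\big[f'(Q)A+f(Q)\{\vartheta A+(1-\vartheta)B-d\}\big].
\end{aligned}\tag{2}
$$

For part 1 take $f(x)=e^{Q_0-x}$ and $\vartheta=1$. The terms containing $A$ cancel, so $\psi'(\sigma)/\psi(\sigma)\le d\cdot\sigma/(1+\sigma^2)$. Since $\psi(0)=1$ and $\psi$ is even, the claim follows.

For part 2 take $\vartheta=1-\varepsilon/2$ and $f(x)=\alpha e^{\alpha(Q_0-x)}\zeta(x)$. Here $\zeta$ is a smooth nondecreasing function with values in $[0,1]$ which vanishes for $x\le Q_0-t$. Then $f'\ge-\alpha f$. Since $A+B\ge Q$, the last line of (2) is at most

$$
-E\big[f(Q)\{\varepsilon(A+B)/2-d\}\big]\le-c\,Ef(Q).
$$

We have $\psi(0)\le1$ and $\psi\ge0$. Integration over $\sigma$ therefore gives

$$
c\int_0^\infty Ef(Q(\sigma\xi))\frac{\sigma\,d\sigma}{1+\sigma^2}\le1.
$$

It remains to let $\zeta$ increase to the indicator of $(Q_0-t,\infty)$. ∎

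For lower bounds on $G$ we use an explicit change of measure. Let $m=u(0)\in V$, $\lambda_i=\lambda(m_i)$ and

$$
Z=\frac{G'(0)}{\sqrt{A_0}}=\frac1{\sqrt{A_0}}\sum_i\lambda_i\xi_i\sim N(0,1).
$$

For $\sigma\in\mathbb R$ put $r=\sigma/\sqrt{1+\sigma^2}$ and

$$
L_\sigma=\prod_i\frac{\Phi(\sqrt{1+\sigma^2}\,m_i+\sigma\xi_i)}{\Phi(m_i)},\qquad N_\sigma=\exp\big(r\sqrt{A_0}\,Z-r^2A_0/2\big).
$$

**Lemma 4.** *We have $L_\sigma\le e^{G(\sigma)}$ and $EL_\sigma=1$. Under $dP_\sigma=L_\sigma dP$ the variable $Z$ has mean $r\sqrt{A_0}$ and variance at most $1$. For $|\sigma|\le1$ and every $M>0$,*

$$
E_\sigma\log(L_\sigma/N_\sigma)\le2r^2A_0\big(M^{-1}+4e^{4M}r^2\big). \tag{3}
$$

*Proof.* The first inequality holds because $\sqrt{1+\sigma^2}\,m\in V$.

Let $\xi'$ be an independent copy of $\xi$ and put $U_i=r\xi_i+\sqrt{1-r^2}\,\xi_i'$. The $i$-th factor of $L_\sigma$ equals $P(U_i>-m_i\mid\xi_i)/P(U_i>-m_i)$. Hence $EL_\sigma=1$, and under $P_\sigma$ the $\xi_i$ are independent and distributed as

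$$
r\tilde U_i+\sqrt{1-r^2}\,e_i.
$$

Here $e_i\sim N(0,1)$, and $\tilde U_i$ is an independent standard normal variable conditioned to exceed $-m_i$. The mean of $\tilde U_i$ is $\lambda_i$ and its variance is $1-g''(m_i)$. This gives the claims about $Z$.

The left side of (3) equals $\sum_iK_i$, where $K_i$ is the Kullback–Leibler divergence of $r(\tilde U_i-\lambda_i)+\sqrt{1-r^2}\,e_i$ from $N(0,1)$. We bound $K_i$ in two ways. First, conditioning on $\tilde U_i$ and convexity of the divergence give

$$
K_i\le\tfrac12\big\{r^2\operatorname{Var}\tilde U_i-r^2-\log(1-r^2)\big\}\le r^2,
$$

because $r^2\le1/2$.

Secondly, the density $f_i$ of $\tilde U_i-\lambda_i$ with respect to $N(0,1)$ satisfies

$$
\int f_i^2\varphi\le e^{\lambda_i^2}\Phi(m_i)^{-2}\le e^{4g(m_i)},
$$

and its Hermite coefficient of degree one is zero. Passing to $r(\tilde U_i-\lambda_i)+\sqrt{1-r^2}\,e_i$ multiplies the coefficient of degree $k$ by $r^k$. The Kullback–Leibler divergence is at most the chi-square divergence, so $K_i\le r^4(e^{4g(m_i)}-1)$.

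Use the first bound when $g(m_i)\ge M$ and the second otherwise. In both cases $K_i\le r^2g(m_i)(M^{-1}+4e^{4M}r^2)$. Finally, $\sum_ig(m_i)=Q_0\le2A_0$. ∎

## 3 Properties of the probit likelihood ratio for arbitrary design and labels

Lemma 3 bounds a weighted time that $G$ spends below the level $t$. A concave function that reaches $t$ must spend some time just below it. These two facts give the main inequality.

**Theorem 1.** *For any labels and any design of rank at most $d$, and for all $x>0$ and $\varepsilon\in(0,1)$ with $\varepsilon(D-x)>4d$,*

$$
P(T>x)\le\frac{42\,D}{\varepsilon(D-x)-4d}\;e^{-(1-\varepsilon)x/2}.
$$

*Proof.* Let $t=x/2$, and let $\alpha$ and $c$ be as in Lemma 3. Note that $t<Q_0$ and $4c=\varepsilon(D-x)-4d$. Put

$$
\tau=\inf\{\sigma>0:G(\sigma)\ge t\},\qquad \tau_0=\sqrt{t/(4Q_0)}.
$$

Concavity gives $G(\sigma)\le\sigma\sqrt{A_0}Z$. Since $A_0\le2Q_0$,

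$$
P(\tau\le\tau_0)\le P(\tau_0\sqrt{A_0}\,Z\ge t)\le\tfrac12e^{-t}.
$$

Suppose now that $\tau_0<\tau<\infty$. Then $t\sigma/\tau\le G(\sigma)<t$ for $0\le\sigma<\tau$. Hence the integral in Lemma 3 is at least

$$
\frac{\tau^2}{1+\tau^2}\int_0^1\alpha e^{\alpha tv}\,v\,dv\ \ge\ \frac{t}{5Q_0}\cdot\frac{e^{\alpha t}-1}{2t},
$$

where we used Chebyshev's integral inequality for two increasing functions. Therefore

$$
P(\tau_0<\tau<\infty)\le\frac{10\,Q_0}{c\,(e^{\alpha t}-1)}.
$$

The same bounds hold for negative $\sigma$, by symmetry. With $C=D/(4c)\ge1$ we obtain

$$
P(T>x)\le e^{-t}+\frac{40\,C}{e^{\alpha t}-1}.
$$

Multiply by $e^{\alpha t}-1$ and add the inequality $P(T>x)\le1$. This gives $e^{\alpha t}P(T>x)\le2+40C\le42C$. ∎

The exponent $x/2$ is attained for all data with a large deviance, not only in the worst case.

**Theorem 2.** *Consider any sequence of designs and labels for which $(d+1)/D\to0$. Then:*

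1. *$T$ converges in distribution to $\chi_1^2$.*
2. *If $x\to\infty$ and $x=o(D)$, then $\log P(T>x)=-(1+o(1))\,x/2$.*

*Proof.* By Lemma 2, $D/4\le A_0\le D$. Since $M$ is arbitrary, the left side of (3) is $o(r^2A_0)$ whenever $r\to0$.

For part 1 fix $h\in\mathbb R$ and take $\sigma=h/\sqrt{A_0}$. By (3) and Pinsker's inequality, $E|L_\sigma-N_\sigma|\to0$. By Lemmas 3 and 4,

$$
E|e^{G(\sigma)}-L_\sigma|=Ee^{G(\sigma)}-1\le(1+h^2/A_0)^{d/2}-1\to0.
$$

The variables $\log N_\sigma=hZ-h^2/2+o_P(1)$ are tight, so

$$
G(h/\sqrt{A_0})-hZ\to-h^2/2\quad\text{in probability.}
$$

The left side is concave in $h$, so the convergence is uniform on compact sets (Pollard, 1991). Tightness of $Z$ and concavity of $G$ now give $T=Z^2+o_P(1)$.

In part 2 the upper bound follows from Theorem 1. For the lower bound fix $\delta>0$ and choose $\sigma>0$ with $r^2A_0=(1+\delta)x$. Then $r\to0$. By Lemma 4, $2\log N_\sigma=(1+\delta)x+O_{P_\sigma}(\sqrt x)$. Since $E_\sigma(N_\sigma/L_\sigma)=1$, the negative part of $\log(L_\sigma/N_\sigma)$ has $P_\sigma$-mean at most $1$. So (3) gives $E_\sigma|\log(L_\sigma/N_\sigma)|=o(x)$.

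Consequently the event $S=\{x<2\log L_\sigma<(1+2\delta)x\}$ satisfies $P_\sigma(S)\to1$. Hence

$$
P(T>x)\ge P(S)=E_\sigma\big[L_\sigma^{-1}\mathbf 1_S\big]\ge(1-o(1))\,e^{-(1+2\delta)x/2}.
$$

Let $\delta\to0$. ∎

**Remark 1.** The condition $d=o(D)$ can be checked from the fit, and it cannot be omitted. For a Gaussian design with pure noise labels and $d/n\to\kappa\in(0,1/2)$, Sur, Chen and Candès (2019) show that the limit is an inflated chi-square law, for probit as well as for logistic regression.

## 4 GIC on supersets for an arbitrary response

We return to random data. The following condition on a deterministic set $s$ is a Gaussian version of the linear regressions condition.

**(GR)** $\mathbb X_{s^c}=(\mathbf 1,\mathbb X_s)\Gamma+\Xi$, where $\Gamma$ is a deterministic matrix, $\Xi$ is independent of $(\mathbb X_s,\mathbf Y)$, and the rows of $\Xi$ are i.i.d. $N(0,\Omega)$.

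The matrices $\Gamma$ and $\Omega$ are unknown and arbitrary, and $\Omega$ may be singular. Nothing is assumed about the law of $(\mathbb X_s,\mathbf Y)$. Its rows may be dependent or heavy-tailed, and the response may be noiseless. For i.i.d. observations, (GR) holds whenever $X$ is normal and $P(Y=1\mid X)$ is any function of $X_s$.

The event of overfitting is

$$
\mathcal O_n=\{GIC(w)\le GIC(s)\ \text{for some } w\supsetneq s\}.
$$

**Theorem 3.** *Assume (GR). Let $\varepsilon\in(0,1/3)$ and $a_n\ge16/\varepsilon^2$. On the event $|s|+1\le\varepsilon^2(D(s)\vee a_n)/16$ we have*

$$
P(\mathcal O_n\mid\mathbb X_s,\mathbf Y)\le168\,\varepsilon^{-3}\,p\,e^{-(1-3\varepsilon)a_n/2}.
$$

*Proof.* We condition on $(\mathbb X_s,\mathbf Y)$ throughout. Fix $w=s\cup\{j_1,\ldots,j_k\}$ with distinct $j_l\notin s$. Put $D_0=D(s)$ and $D_l=D(s\cup\{j_1,\ldots,j_l\})$.

The inequality $GIC(w)\le GIC(s)$ means that $D_0-D_k\ge ka_n$. Deviances are nonnegative, so we need only consider $1\le k\le D_0/a_n$. In that case $D_0\ge a_n$, and all the designs involved have rank at most

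$$
d=|s|+1+k\le\varepsilon^2D_0/8.
$$

Define the truncated decrements

$$
T_l=(D_{l-1}\vee\varepsilon D_0)-(D_l\vee\varepsilon D_0).
$$

They satisfy $0\le T_l\le D_{l-1}-D_l$ and

$$
\sum_{l\le k}T_l=\min\{D_0-D_k,(1-\varepsilon)D_0\}\ge(1-\varepsilon)(D_0-D_k). \tag{4}
$$

Let $\mathcal F_l$ be generated by $\mathbb X_s$, $\mathbf Y$ and the columns $j_1,\ldots,j_l$. By (GR), column $j_l$ is a linear combination of the columns already fitted, including the intercept, plus a multiple of a standard normal vector independent of $\mathcal F_{l-1}$. If the multiple is zero, then $T_l=0$. Otherwise Theorem 1 applies conditionally on $\mathcal F_{l-1}$.

Let $x>0$. If $x\ge D_{l-1}-\varepsilon D_0$, the event $T_l>x$ is impossible. If not, then $\varepsilon(D_{l-1}-x)-4d\ge\varepsilon^2D_0/2$. In all cases

$$
P(T_l>x\mid\mathcal F_{l-1})\le84\,\varepsilon^{-2}e^{-(1-\varepsilon)x/2}.
$$

Integration gives

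$$
E\big[e^{(1-2\varepsilon)T_l/2}\mid\mathcal F_{l-1}\big]\le1+84(1-2\varepsilon)\varepsilon^{-3}\le84\,\varepsilon^{-3}.
$$

By (4) and Markov's inequality,

$$
P(D_0-D_k\ge ka_n)\le\big(84\,\varepsilon^{-3}e^{-(1-3\varepsilon)a_n/2}\big)^k.
$$

There are at most $p^k/k!$ sets $w$ for each $k$. With $\nu=84\varepsilon^{-3}pe^{-(1-3\varepsilon)a_n/2}$, the probability of $\mathcal O_n$ is thus at most $\min(1,e^\nu-1)\le2\nu$. ∎

**Corollary 1** (Critical penalty). *Assume (GR) and $p\to\infty$.*

1. *If $\liminf a_n/\log p>2$ and $|s|=o_P(D(s)\vee a_n)$, then $P(\mathcal O_n)\to0$.*
2. *Let $\Omega$ be diagonal and nonsingular, $|s|\le p/2$ and $|s|+\log p=o_P(D(s))$. If $\limsup a_n/\log p<2$, then $P(\mathcal O_n)\to1$.*

*Proof.* Part 1 is Theorem 3 with a small fixed $\varepsilon$.

In part 2 choose $\delta\in(0,1)$ such that eventually $a_n\le2(1-\delta)\log p$. Given $(\mathbb X_s,\mathbf Y)$, the variables $D(s)-D(s\cup\{j\})$, $j\notin s$, are i.i.d. Theorem 2 holds along every deterministic sequence of data. So each of these variables exceeds $2(1-\delta)\log p$ with conditional probability $p^{-1+\delta+o_P(1)}$. There are at least $p/2$ of them. ∎

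For $|s|=o(\log p)$, part 1 imposes no condition on $(\mathbb X_s,\mathbf Y)$. The same is true of the next statement.

**Corollary 2.** *Let the rows of $\mathbb X_{s^c}$ be i.i.d. normal and independent of $(\mathbb X_s,\mathbf Y)$. Let $p\to\infty$, $|s|=o(\log p)$ and $\liminf a_n/\log p>2$. Then, with probability tending to one, every minimizer of GIC over all subsets is contained in $s$. The convergence is uniform over all laws of $(\mathbb X_s,\mathbf Y)$.*

*Proof.* For each $s'\subseteq s$ apply Theorem 3 to the columns in $s'\cup s^c$, with $s'$ in place of $s$. There are $2^{|s|}=p^{o(1)}$ such sets. So, with probability tending to one, $GIC(w)>GIC(w\cap s)$ for all $w\not\subseteq s$. ∎

## 5 Selection consistency of exhaustive search and of the SS procedure

Consider model (1) with $X\sim N(0,\Sigma)$ and $s\ne\emptyset$. All of $q$, $\beta$ and $\Sigma$ may depend on $n$. A nonzero mean of $X$ would be absorbed by the intercept. Let $\kappa_n>0$ be the smallest eigenvalue of $\Sigma$. For $\theta=(b_0,b)$ write

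$$
\theta(x)=b_0+b^Tx,\qquad\|\theta\|^2=E\,\theta(X)^2=b_0^2+b^T\Sigma b.
$$

Let $\theta^*=(\beta_0^*,\beta^*)$ minimize the probit risk. Recall that $\beta^*=\eta\beta$ (Li and Duan, 1989, Theorem 2.1), and put $\beta^*_{min}=\min_{j\in s}|\beta_j^*|$.

**Theorem 4.** *Assume that $\theta^*$ exists and $\|\theta^*\|\le K$ for a constant $K$. Let $p\to\infty$ and*

$$
\liminf a_n/\log p>2,\qquad a_n=o\big(n\kappa_n\beta_{min}^{*2}\big). \tag{5}
$$

*Then, with probability tending to one, $s$ is the unique minimizer of GIC over all subsets of $\{1,\ldots,p\}$.*

*Proof.* We have $|s|\kappa_n\beta_{min}^{*2}\le\beta^{*T}\Sigma\beta^*\le K^2$. So (5) implies $|s|a_n=o(n)$ and $|s|\log p=o(n)$. Fix $\delta\in(0,1)$ with $\liminf(1-\delta)a_n/\log p>2$, and put

$$
k_0=(1+1/\delta)|s|,\qquad \mathcal D(\theta)=2\sum_ig\big((2Y_i-1)\theta(X_i)\big).
$$

*Step 1: curvature.* There are constants $M,c>0$, depending only on $K$, such that

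$$
P(|\theta(X)|\le M,\ |v(X)|\ge c)\ge3/4\qquad\text{whenever }\|\theta\|\le K+2,\ \|v\|=1.
$$

Let the slopes of $\theta$ and $v$ be supported in a fixed set $w$ with $|w|\le k_0$. These events then form a class of VC dimension $O(k_0)$. The largest deviation of their frequencies from their probabilities therefore has mean $O(\sqrt{k_0/n})$ (Vershynin, 2018, Section 8.3). By the bounded differences inequality and a union bound, its maximum over $w$ is $O_P(\sqrt{k_0\log p/n})=o_P(1)$.

So, with probability tending to one, each of these events contains at least $n/2$ observations. Then, for some $c_1=c_1(K)>0$,

$$
\mathcal D(\theta)\ge c_1n,\qquad v^T\nabla^2\mathcal D(\theta)v\ge c_1n\|v\|^2 \tag{6}
$$

whenever $\|\theta\|\le K+2$ and the slopes of $\theta$ and $v$ are supported in a common set of size at most $k_0$.

*Step 2: the fit on $s$.* Let $\Sigma_s$ be the covariance matrix of $X_s$, and use the coordinates $(b_0,\Sigma_s^{1/2}b_s)$. The gradient of $\mathcal D$ at $\theta^*$ has mean zero. Since $\lambda(u)\le1+|u|$, its squared norm has mean $O(n|s|)$. By (6) and convexity, the minimizer $\hat\theta=(\hat\beta_0,\hat\beta)$ in model $s$ exists and is unique with probability tending to one, and

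$$
\|\hat\theta-\theta^*\|=O_P(\sqrt{|s|/n}).
$$

In particular, $D(s)\ge c_1n$ with probability tending to one.

Write $\Sigma_s^{1/2}\hat\beta_s=\hat\gamma\,\Sigma_s^{1/2}\beta_s^*+R$, where $R$ is orthogonal to $\Sigma_s^{1/2}\beta_s^*$. Then $\|R\|_2=O_P(\sqrt{|s|/n})$. Also $\hat\gamma\to1$ in probability, since $\beta^{*T}\Sigma\beta^*\ge|s|\kappa_n\beta_{min}^{*2}\gg|s|/n$.

The law of $(\Sigma_s^{-1/2}X_s,Y)$ is invariant under orthogonal maps that fix $\Sigma_s^{1/2}\beta_s^*$. Hence, given its length, $R$ is uniform on a sphere in a space of dimension $|s|-1$. For $|s|=1$ we have $R=0$. The rows of $\Sigma_s^{-1/2}$ have norm at most $\kappa_n^{-1/2}$, so concentration on the sphere gives

$$
\max_{j\in s}|\hat\beta_j-\hat\gamma\beta_j^*|=O_P\Big(\sqrt{\frac{\log(2|s|)}{n\kappa_n}}\Big)=o_P(\beta^*_{min}).
$$

Thus $\min_{j\in s}|\hat\beta_j|\ge\beta^*_{min}/2$ and $\|\hat\theta\|\le K+1$ with probability tending to one.

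*Step 3: comparison of models.* Apply Corollary 1 with the penalty $(1-\delta)a_n$. With probability tending to one,

$$
D(w\cup s)\ge D(s)-(1-\delta)a_n|w\setminus s|\qquad\text{for all }w. \tag{7}
$$

We work on this event and those of Steps 1 and 2. Suppose that $w\ne s$ and $GIC(w)\le GIC(s)$. With $k=|w\setminus s|$ and $l=|s\setminus w|$,

$$
D(s)-(1-\delta)a_nk\le D(w\cup s)\le D(w)\le D(s)+a_n(l-k).
$$

Hence $\delta k\le l$. It follows that $l\ge1$ and $|w\cup s|\le k_0$.

Choose $\theta_w$ in model $w$ with $\mathcal D(\theta_w)\le D(s)+2a_nl$. By Step 2,

$$
\|\theta_w-\hat\theta\|^2\ge l\kappa_n\beta_{min}^{*2}/4.
$$

Let $\theta'$ be the point of the segment $[\hat\theta,\theta_w]$ at distance $\min(1,\|\theta_w-\hat\theta\|)$ from $\hat\theta$. By convexity, $\mathcal D(\theta')\le D(s)+2a_nl$. Apply (6) and (7) at the midpoint of $\hat\theta$ and $\theta'$:

$$
D(s)-\frac{a_nl}{\delta}\le\mathcal D\Big(\frac{\hat\theta+\theta'}2\Big)\le D(s)+a_nl-\frac{c_1n}8\min\Big(1,\frac{l\kappa_n\beta_{min}^{*2}}4\Big).
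$$

For large $n$ this is impossible for every $1\le l\le|s|$, because $|s|a_n=o(n)$ and (5) holds. ∎

**Corollary 3.** *Under the assumptions of Theorem 4, let $\mathcal M$ be any data-dependent family of models and let $\hat s$ minimize GIC over $\mathcal M$. Then*

$$
P(\hat s=s)\ge P(s\in\mathcal M)-o(1).
$$

*Proof.* On the event of Theorem 4, $s\in\mathcal M$ implies $\hat s=s$. ∎

**Remark 2.** Corollary 3 covers the families of the procedures SS, SSnet and SSCV studied by Kubkowski and Mielniczuk (2019), when the probit loss is used in the selection step. Screening may use another loss, since the target $s$ is common to all losses with $\eta\neq0$. That step still needs its own assumptions, such as those of their Corollary 1.

In the selection step, their condition $k_n\log p=o(a_n)$ becomes $a_n\ge(2+\delta)\log p$. For $\kappa_n$ bounded away from zero, the resulting requirement $\beta_{min}^{*2}\gg k_n^2\log p/n$ becomes $\beta_{min}^{*2}\gg\log p/n$. The bound on the size of the Lasso support, discussed in their Remark 2, is no longer needed.

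## 6 Other loss functions

Write $\rho_y=\rho(\cdot,y)$. We call a loss *regular* if $\rho_0$ and $\rho_1$ are twice continuously differentiable and $0<\rho_y''(t)\le Ce^{C|t|}$ for some $C$. The logistic, quadratic, exponential and probit losses are regular.

One active predictor is enough to distinguish between losses. Let $(X_1,Y)$ have a fixed law, with $X_1$ subgaussian and nonconstant and $P(Y=1\mid X_1)=q(X_1)$. Let $X_2,\ldots,X_p$ be i.i.d. $N(0,1)$ and independent of $(X_1,Y)$. The data are $n$ independent copies, with entries $X_{ij}$.

Suppose that $E\rho(b_0+b_1X_1,Y)$ has a minimizer $(b_0^*,b_1^*)$. Put $t^*=b_0^*+b_1^*X_1$ and

$$
\Lambda(\rho,q)=\frac{E\rho_Y'(t^*)^2}{E\rho_Y''(t^*)},\qquad a_n^{crit}=\max_{j\ge2}\big\{D_\rho(\{1\})-D_\rho(\{1,j\})\big\}.
$$

GIC rejects every single irrelevant predictor exactly when $a_n>a_n^{crit}$. The factor $\Lambda$ is the classical one (Kent, 1982; Li and Duan, 1989). The next lemma is the usual quadratic expansion, made uniform in $j$.

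**Lemma 5.** *Let $\rho$ be regular, $p\to\infty$ and $\log p=o(\sqrt n)$. Then $a_n^{crit}/\log p\to2\Lambda(\rho,q)$ in probability.*

*Proof.* The minimizer $\hat b$ in model $\{1\}$ is consistent, by convexity. In model $\{1,j\}$ the sum of losses has gradient $(0,0,S_j)$ at $(\hat b,0)$, where

$$
S_j=\sum_i\rho'_{Y_i}(\hat b_0+\hat b_1X_{i1})X_{ij}.
$$

Given $(X_{i1},Y_i)_{i\le n}$, the $S_j$ are i.i.d. centred normal with variance $n(E\rho_Y'(t^*)^2+o_P(1))$. Hence

$$
\max_jS_j^2=2n\log p\,\big(E\rho_Y'(t^*)^2+o_P(1)\big).
$$

Choose $r_n$ with $\sqrt{\log p/n}\ll r_n\ll1/\sqrt{\log(np)}$, and fix $\delta>0$. With probability tending to one, for every $j$ and every parameter within $r_n$ of $(\hat b,0)$, the $i$-th linear predictor differs from $t_i^*$ by at most $\delta(1+|X_{i1}|)$. Let $\omega_i(\delta)$ be the oscillation of $\rho''_{Y_i}$ on this interval. Replacing the linear predictors by $t_i^*$ changes the Hessian by at most $\sum_i\omega_i(\delta)(1+X_{i1}^2+X_{ij}^2)$ in norm.

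Let $c_i$ be a fixed square integrable function of $(X_{i1},Y_i)$. Bernstein's inequality, applied conditionally, gives

$$
\max_{j\ge2}\Big(\Big|\sum_ic_iX_{ij}\Big|+\Big|\sum_ic_i(X_{ij}^2-1)\Big|\Big)=O_P(\sqrt n\log p)=o_P(n).
$$

Apply this to $\rho''_{Y_i}(t_i^*)$, to $\rho''_{Y_i}(t_i^*)X_{i1}$ and to $\omega_i(\delta)$. Then let $\delta\to0$ and use dominated convergence.

We find that the Hessian divided by $n$ converges, uniformly in $j$ and on the ball of radius $r_n$, to a positive definite block diagonal matrix with last entry $E\rho_Y''(t^*)$. Since $\max_j|S_j|=o_P(nr_n)$, the minimizers lie in these balls. So, uniformly in $j$,

$$
D_\rho(\{1\})-D_\rho(\{1,j\})=(1+o_P(1))\frac{S_j^2}{nE\rho_Y''(t^*)}.\qquad∎
$$

Now let $X_1\sim N(0,1)$. Denote by $\mathcal Q_\rho$ the set of continuously differentiable $q:\mathbb R\to(0,1)$ with $q'>0$ for which the minimizer exists and $b_1^*\ne0$.

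**Theorem 5.** *Let $\rho$ be regular and $\mathcal Q_\rho\ne\emptyset$.*

1. *The function $\Lambda(\rho,\cdot)$ is constant on $\mathcal Q_\rho$ if and only if*

$$
\rho(t,y)=-\Lambda\log\Phi\big((2y-1)(\gamma_0+\gamma_1t)\big)+k_y \tag{8}
$$

*for some constants $\Lambda>0$, $\gamma_1\ne0$, $\gamma_0$, $k_0$ and $k_1$. Its value is then $\Lambda$.*

2. *Let $\rho_1=-\log F$ and $\rho_0=-\log(1-F)$, where $F$ is a distribution function that is not normal. Then there are $q\in\mathcal Q_\rho$, arbitrarily close to $F$ in the supremum norm, with $\Lambda(\rho,q)>1$. For each of them there is $\delta>0$ such that, under the conditions of Lemma 5, GIC with $a_n=(2+\delta)\log p$ overfits with probability tending to one.*

*Proof.* By strict convexity, the minimizer is characterized by

$$
E\big[\{\rho_0'+q(X_1)(\rho_1'-\rho_0')\}(t^*)\,(1,X_1)\big]=0. \tag{9}
$$

For a loss of the form (8), let $u=(2Y-1)(\gamma_0+\gamma_1t^*)$. Then (9) gives $E\,ug'(u)=0$. By Lemma 1, $Eg'(u)^2=Eg''(u)$, and so $\Lambda(\rho,q)=\Lambda$.

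Conversely, suppose that $\Lambda(\rho,\cdot)$ is constant. The constant is positive, and after dividing $\rho$ by it we may take it to be $1$. With $J_y=\rho_y'^2-\rho_y''$, this means that $EJ_Y(t^*)=0$ for all $q\in\mathcal Q_\rho$.

Fix $q_0\in\mathcal Q_\rho$ and its linear predictor $t^*$. For $h\in C_c^\infty(\mathbb R)$ put

$$
\ell(h)=E\big[h(X_1)(\rho_1'-\rho_0')(t^*)\,(1,X_1)\big]\in\mathbb R^2,\qquad \ell_0(h)=E\big[h(X_1)(J_1-J_0)(t^*)\big].
$$

If $\ell(h)=0$ and $\epsilon$ is small, then $q_0+\epsilon h$ belongs to $\mathcal Q_\rho$ and has the same minimizer as $q_0$. Hence $\ell_0(h)=0$. So $\ell_0$ is a linear combination of the two components of $\ell$. Since $b_1^*\ne0$, there are $c_0,c_1$ such that

$$
J_1(t)-J_0(t)=(c_0+c_1t)\big(\rho_1'(t)-\rho_0'(t)\big)\qquad\text{for all }t. \tag{10}
$$

Thus the function $R(t)=J_y(t)-(c_0+c_1t)\rho_y'(t)$ does not depend on $y$. By (9), $ER(b_0+b_1X_1)=0$ whenever $(b_0,b_1)$ is the minimizer for some $q\in\mathcal Q_\rho$.

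These minimizers fill a neighbourhood of $(b_0^*,b_1^*)$. Indeed, $\rho_1'\not\equiv\rho_0'$, since otherwise (9) would give

$$
0=E\rho_0'(t^*)X_1=b_1^*E\rho_0''(t^*).
$$

So there are $h_1,h_2$ with $\ell(h_1),\ell(h_2)$ linearly independent. For $q=q_0+\epsilon_1h_1+\epsilon_2h_2$, equations (9) at a nearby point $(b_0,b_1)$ form a nonsingular linear system in $(\epsilon_1,\epsilon_2)$, and its solution is small. Completeness of the normal location family now gives $R\equiv0$.

Put $F_y=e^{-\rho_y}$. Then $F_y''=J_yF_y=-(c_0+c_1t)F_y'$, so

$$
F_y'(t)=C_y\exp(-c_0t-c_1t^2/2).
$$

Strict convexity gives $C_y\ne0$, and (9) forces $C_0C_1<0$. Hence $\rho_0$ and $\rho_1$ are convex and strictly monotone in opposite directions. One of $F_0,F_1$ therefore vanishes at $-\infty$, and the other at $+\infty$. So $\exp(-c_0t-c_1t^2/2)$ is integrable at both ends, which means that $c_1>0$. Integrating from the respective ends gives (8).

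For part 2 take $q_0=F$. Regularity implies $F'>0$. The minimizer is $(0,1)$, and

$$
J_1=\frac{F''}{F},\qquad J_0=-\frac{F''}{1-F},\qquad \frac{J_1-J_0}{\rho_1'-\rho_0'}=-\frac{F''}{F'}.
$$

In particular $EJ_Y(t^*)=0$ at $q_0$. Since $F$ is not normal, $F''/F'$ is not affine, so (10) fails for all $c_0,c_1$. Hence there is $h$ with $\ell(h)=0$ and $\ell_0(h)>0$. For small $\epsilon>0$, the function $q=F+\epsilon h$ lies in $\mathcal Q_\rho$ and has $EJ_Y(t^*)=\epsilon\ell_0(h)>0$. This says that $\Lambda(\rho,q)>1$, and Lemma 5 completes the proof. ∎

**Remark 3.** For the logistic loss, Corollary 1(1) fails with any constant in place of 2. To see this, let $q_L(t)=1/(1+e^{-t})$, $u>0$ and $M=ue^u$. Let $X_1$ be symmetric on $\{\pm u,\pm M\}$, with $q(-M)=0$, $q(\pm u)=1/2$ and $q(M)=1$. Choose $\pi_u=P(|X_1|=u)$ so that

$$
\pi_u\,u\,\big(q_L(u)-\tfrac12\big)=(1-\pi_u)\,M\,q_L(-M).
$$

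Then $t^*=X_1$, $E\rho_Y'(t^*)^2\ge\pi_u/4$ and $E\rho_Y''(t^*)\le\tfrac32\pi_ue^{-u}$. So $\Lambda(\rho,q)\ge e^u/6$, which is unbounded in $u$. On the same data the probit loss has critical penalty $(2+o_P(1))\log p$.

## 7 Appendix

*Proof of Lemma 1.* Differentiation gives $g''=\lambda(\lambda+u)$, which is the stated identity.

Sampford (1953) proved that the normal hazard rate $\nu=\varphi/(1-\Phi)$ satisfies $0<\nu'<1$ and $\nu''>0$. Since $g''(u)=\nu'(-u)$, the function $g''$ is decreasing with values in $(0,1)$. Also $g''(0)=\lambda(0)^2=2/\pi$.

The lower bound on $g$ follows from

$$
\lambda(u)^2=\int_u^\infty2\lambda g''\le\int_u^\infty2\lambda=2g(u).
$$

For the upper bound, first let $u\le0$. Then $2g''>1$ on $[u,0]$, so

$$
g(u)\le\log2+\int_u^02\lambda g''=\lambda(u)^2+\log2-2/\pi\le\lambda(u)^2+g''(u).
$$

Now let $u\ge0$. We have $g\le(1-\Phi)/\Phi=\lambda/\nu$ and $\lambda^2+g''=\lambda(2\lambda+u)$. It therefore suffices to show that $1/\nu(u)\le2\lambda(u)+u$. For $u\ge1$ this follows from $1/\nu(u)\le1/u\le u$. For $0\le u\le1$ we have $1/\nu(u)\le\sqrt{\pi/2}<1.26$, whereas

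$$
2\lambda(u)+u\ge2\sqrt{2/\pi}-(4/\pi-1)u>1.32.\qquad∎
$$
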